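# ENDPOINT COSTS AS RUNNING COSTS IN CONVEX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex cost on the two endpoints of a trajectory in $\mathbb R^n$ is compared with the least action of a time-dependent Lagrangian that is jointly convex in state and velocity, possibly nonsmooth and extended-real-valued. For $n=1$ the cost is shown to be such a least action, up to lower closure, if and only if it is submodular. For general $n$ it becomes one after $n$ auxiliary state variables are added. For a set of costs that is open and dense under epi-convergence, no smaller number will serve, even approximately. When $n\ge2$, more than $n-\sqrt{2n}$ auxiliary variables can be needed for arbitrarily short Euler steps of a convex Lagrangian, and also for analytic, strongly convex costs that satisfy a twist condition.

**Keywords:** convex optimal control, endpoint Hamiltonians, problems of Bolza, least action, state augmentation, submodularity, twist maps

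## 1. Introduction

This paper concerns the relation between the two kinds of cost in a convex problem of Bolza,

$$\text{minimize}\quad \int_{t_0}^{t_1}L_t(x_t,\dot x_t)\,dt+L_e(x_{t_0},x_{t_1}).$$

Rockafellar [**1**] treats them in close parallel. Each receives its own controls and its own concave-convex Hamiltonian, and the optimality conditions come out as

$$(-\dot y_t,\dot x_t)\in\partial H_t(x_t,y_t)\ \text{ a.e.},\qquad (y_{t_1},x_{t_0})\in\partial H_e(x_{t_1},y_{t_0}).\tag{1.1}$$

The first relation carries the pair $(x,y)$ from $t_0$ to $t_1$, and the second carries it back in a single step. We ask whether the second is an instance of the first. Can the step made by the endpoint Hamiltonian $H_e$ be produced by running some concave-convex Hamiltonian system for another unit of time? If so, the problem turns into a periodic one with no endpoint cost. If not, how many state variables must be added?

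For a scalar state we obtain a complete answer. Such a system exists, up to closure, exactly when $L_e$ is submodular (Theorem 3.4). In dimension $n$, the familiar device of adding $n$ variables to remember an endpoint always works. We prove that for an open dense set of costs it cannot be improved by even one variable (Theorem 4.2). Smoothness does not remove the difficulty (Theorem 4.5). Closeness to the identity, or a twist condition, still leaves costs that need more than $n-\sqrt{2n}$ variables (Theorem 4.4).

The passage from a jointly convex Lagrangian to its least action, or fundamental kernel, was studied by Rockafellar and Wolenski [**2**]. Ours is the inverse problem. Its closest antecedent is Moser's theorem [**3**] that a smooth area-preserving monotone twist map of an annulus is the time-one map of a variational problem; see [**4**] for extensions to higher dimensions. The Lagrangian there is required to be convex in the velocity only, whereas the duality in [**1**] depends on joint convexity. For quadratic costs the question reduces to a known factorization in the symplectic semigroup [**5**], [**6**], recalled in Proposition 1.1(c). Our results say that Moser's theorem has a nonsmooth, jointly convex counterpart for $n=1$, while for $n\ge2$ the twist condition that suffices in the quadratic case no longer does so.

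The scalar construction combines the fixed-energy harmonic functions of Abrams and Kenyon [**7**] with Tutte's embedding theorem [**8**], [**9**] and Maxwell's classical lifting of stressed plane graphs. Tutte's theorem was used to deform triangulations in [**10**]. Our lower bounds have an analogue in the result of Belk and Connelly [**11**] that a contraction of finitely many points in $\mathbb R^n$ may need $2n$ dimensions to be performed continuously. The use of slack matrices to obstruct a convex representation goes back to Yannakakis [**12**].

Time will be written as a subscript, and an asterisk on a matrix denotes the transpose. Arcs are absolutely continuous on $[0,1]$. By a *convex Lagrangian* on $\mathbb R^N$ we mean a family of functions $L_t$ on $\mathbb R^N\times\mathbb R^N$, $t\in[0,1]$, such that:

(L1) $L$ is a normal integrand, and each $L_t$ is lower semicontinuous, proper and convex.

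(L2) $L_t(z,v)\ge-\gamma_t(1+|z|)-\gamma'|v|$ for a summable function $\gamma$ and a constant $\gamma'$.

(L3) The action $\Phi(z)=\int_0^1L_t(z_t,\dot z_t)\,dt$ is finite for at least one arc $z$.

The action then has values in $(-\infty,\infty]$. These assumptions cover the Lagrangians of [**1**], and they allow state constraints too.

Take $N=n+m$ and write $z=(x,w)$, where $w\in\mathbb R^m$ is the *auxiliary state*. The least action is the convex function

$$E_L(a,b)=\inf\{\Phi(x,w)\mid x_0=a,\ x_1=b\}.\tag{1.2}$$

Nothing is lost by leaving the endpoints of $w$ free. Separate convex costs or constraints on $z_0$ and $z_1$ can be imposed by holding the state fixed for a while at either end.

Let $\mathcal C$ be the space of lower semicontinuous, proper, convex functions on $\mathbb R^n\times\mathbb R^n$, with the metrizable topology of epi-convergence [**13**, Chapter 7]. We say that $L$ *realizes* $E\in\mathcal C$ if $E$ is the lower closure $\operatorname{cl}E_L$. For finite $E$ this simply means $E=E_L$. Let $\mathcal R_m$ consist of the functions realized with $m$ auxiliary variables. These sets increase with $m$, and we define

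$$\operatorname{aux}E=\min\{m\mid E\in\operatorname{cl}\mathcal R_m\}.\tag{1.3}$$

A lower bound on $\operatorname{aux}E$ therefore excludes approximate as well as exact realizations, and it persists on a neighborhood of $E$.

**Proposition 1.1.** *(a) One has $\mathcal R_n=\mathcal C$.*

*(b) Every separable function $E(a,b)=g_0(a)+g_1(b)$ in $\mathcal C$ belongs to $\mathcal R_0$.*

*(c) A strongly convex quadratic function belongs to $\mathcal R_0$ if it satisfies the twist condition*

$$\det(-\nabla^2_{ab}E)>0.\tag{1.4}$$

**Proof.** For (a), impose $\dot x=w$ and $\dot w=0$, and use the running cost $E(x-tw,\,x+(1-t)w)$.

For (b), divide $[0,1]$ into thirds. Impose $\dot x=0$ with running cost $3g_0(x)$ on the first, take $L_t=0$ on the second, and impose $\dot x=0$ with running cost $3g_1(x)$ on the last.

For (c), completing the square gives $E(a,b)=g_0(a)+g_1(b-Aa)$ with $g_0,g_1$ convex and $\det A>0$. Treat the first third as before. On the second impose $\dot x=\dot A_tA_t^{-1}x$ at no cost, where $A_t$ is a smooth path of nonsingular matrices from $I$ to $A$. On the last use the cost $3g_1(\dot x/3)$ and apply Jensen's inequality. □

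To connect these notions with (1.1), put

$$\Gamma(E)=\{(a,\xi,b,\eta)\mid(-\xi,\eta)\in\partial E(a,b)\}.$$

With $E(a,b)=L_e(b,a)$, the second relation in (1.1) says that $(x_{t_1},y_{t_1},x_{t_0},y_{t_0})\in\Gamma(E)$; see the proof of [**1**, Theorem 4.4].

The Hamiltonian trajectories of a convex Lagrangian are the pairs of arcs $(z,y)$ with $(\dot y_t,y_t)\in\partial L_t(z_t,\dot z_t)$ a.e. This is equivalent to the first relation in (1.1) for the associated, possibly extended-real-valued, Hamiltonian [**14**, Theorem 37.5]. Let $\Gamma_L$ be the set of quadruples $(x_0,\xi,x_1,\eta)$ arising from Hamiltonian trajectories with $y_0=(\xi,0)$ and $y_1=(\eta,0)$.

**Proposition 1.2.** *If $\Gamma_L\ne\emptyset$, then $\operatorname{cl}E_L\in\mathcal C$ and $\Gamma_L\subset\Gamma(\operatorname{cl}E_L)$. If $\operatorname{cl}\Gamma_L=\Gamma(E)$ for some $E\in\mathcal C$, then $E\in\mathcal R_m$.*

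**Proof.** For a Hamiltonian trajectory $(z,y)$ and any arc $z'$ we have

$$L_t(z'_t,\dot z'_t)\ge L_t(z_t,\dot z_t)+\tfrac d{dt}\langle y_t,z'_t-z_t\rangle\quad\text{a.e.}$$

Thus $\Phi(z)$ is finite by (L3). Integration gives an affine minorant of $E_L$ with gradient $(-\xi,\eta)$ that is exact at $(x_0,x_1)$, which proves the first assertion.

Under the second hypothesis we get $\partial E\subset\partial(\operatorname{cl}E_L)$, since subdifferentials have closed graph. The two functions then differ by a constant [**14**, Theorem 24.9], and this constant can be added to $L$. □

## 2. Matrix representation.

A realization forces certain matrices to be joined by a monotone path of low rank. This fact will be used both in constructing realizations and in excluding them.

A *test system* consists of triples $(a^i,b^i,c^i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and affine functions

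$$\lambda^j(a,b)=\langle\eta^j,b\rangle-\langle\xi^j,a\rangle-f^j,$$

where $i$ and $j$ range over finite or countable sets containing $0$. It is a test system *for $E$* if $E(a^i,b^i)\le c^i$ and $\lambda^j\le E$ for all $i$ and $j$. We associate with a test system the matrices

$$M_0^{ij}=-\langle\xi^j,a^i\rangle,\qquad M_1^{ij}=c^i+f^j-\langle\eta^j,b^i\rangle,\tag{2.1}$$

whose difference is the slack

$$M_1^{ij}-M_0^{ij}=c^i-\lambda^j(a^i,b^i).\tag{2.2}$$

The *reduction* of a matrix $M$ is defined by $\hat M^{ij}=M^{ij}-M^{i0}-M^{0j}+M^{00}$. It vanishes exactly when $M^{ij}$ has the form $\alpha^i+\beta^j$.

By a *monotone path of rank at most $N$* we mean a path $M_t$ joining the matrices (2.1), with entries continuous and nondecreasing in $t$, such that $\operatorname{rank}\hat M_t\le N$ throughout. For infinite matrices, rank is defined through finite minors.

**Proposition 2.1.** *Let $L$ be a convex Lagrangian on $\mathbb R^{n+m}$. Suppose a finite test system satisfies $E_L(a^i,b^i)<c^i$ for all $i$ and, for some $\varepsilon>0$,*

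$$E_L\ge\lambda^j+\varepsilon\quad\text{on }\operatorname{co}\{a^i\}\times\operatorname{co}\{b^i\}\quad\text{for all }j.$$

*Then it has a monotone path of rank at most $n+m$.*

**Proof.** Choose arcs $z^i$ with $x^i_0=a^i$, $x^i_1=b^i$ and $\Phi(z^i)<c^i$. Choose scalar arcs $\alpha^i$ with $\alpha_0^i=0$, $\alpha_1^i=c^i$ and $\dot\alpha^i_t\ge L_t(z^i_t,\dot z^i_t)$ a.e.

Fix $j$. Let $Y$ be the affine space of continuously differentiable arcs from $(\xi^j,0)$ to $(\eta^j,0)$. Let $\Theta$ be the set of measurable weights $\theta^i_t\ge0$ with $\sum_i\theta_t^i=1$, which is convex and weak\* compact in $\mathcal L^\infty$. The function

$$\Lambda(\theta,y)=\int_0^1\sum_i\theta^i_t\big[\dot\alpha^i_t-\langle\dot y_t,z^i_t\rangle-\langle y_t,\dot z_t^i\rangle\big]\,dt$$

is affine in each argument and weak\* continuous in $\theta$. Under these conditions the minimax theorem [**15**] gives $\sup_Y\min_\Theta\Lambda=\min_\Theta\sup_Y\Lambda$.

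If $\Lambda(\theta,\cdot)$ is bounded above on $Y$, it is constant there. The lemma of du Bois-Reymond then shows that $\sum_i\theta^iz^i$ agrees a.e. with an arc $z=(x,w)$ whose derivative is $\sum_i\theta^i\dot z^i$. By continuity, $z_t\in\operatorname{co}\{z_t^i\}$ for every $t$. The convexity of $L_t$ now yields

$$\Lambda(\theta,y)\ge\Phi(z)-\langle\eta^j,x_1\rangle+\langle\xi^j,x_0\rangle\ge\varepsilon-f^j.$$

Hence some $y^j\in Y$ has $\min_\Theta\Lambda(\cdot,y^j)\ge-f^j$. In other words,

$$\int_0^1\kappa_t\,dt\ge-f^j,\qquad\text{where }\ \kappa_t=\min_i\tfrac d{dt}\big[\alpha_t^i-\langle y_t^j,z_t^i\rangle\big].$$

We can therefore choose an arc $\beta^j$ with $\beta_0^j=0$, $\beta_1^j=f^j$ and $\dot\beta^j\ge-\kappa$. The entries

$$M_t^{ij}=\alpha_t^i+\beta_t^j-\langle y^j_t,z^i_t\rangle$$

are nondecreasing and have the end values (2.1). Their reduction is $-\langle y_t^j-y_t^0,\,z_t^i-z_t^0\rangle$, which has rank at most $n+m$. □

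**Theorem 2.2.** *If $\operatorname{aux}E\le m$, every test system for $E$ has a monotone path of rank at most $n+m$ in which each entry is Lipschitz continuous.*

**Proof.** Let $\operatorname{cl}E_{L^\nu}$ epi-converge to $E$, where the $L^\nu$ are convex Lagrangians on $\mathbb R^{n+m}$. Fix a finite subsystem and $\varepsilon>0$.

For large $\nu$ there are points within $\varepsilon$ of $(a^i,b^i)$ at which $E_{L^\nu}<c^i+\varepsilon$. Also $E_{L^\nu}\ge\lambda^j-\varepsilon$ on any given compact set for large $\nu$, since otherwise a cluster point would violate $E\ge\lambda^j$. Proposition 2.1 thus applies to the displaced points, with $c^i+\varepsilon$ and $\lambda^j-2\varepsilon$ in place of $c^i$ and $\lambda^j$. It gives a monotone path whose end matrices are as close as we please to those of the subsystem.

Take a sequence of these paths, for subsystems that exhaust the given system, with errors in the end matrices less than $1/2$ and tending to $0$. Choose $\mu^{ij}>0$ such that

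$$\sum_{i,j}\mu^{ij}(1+M_1^{ij}-M_0^{ij})\le1.$$

Reparametrize each path so that $\sum\mu^{ij}M^{ij}_t$, summed over its own indices, is affine in $t$. The slope is at most $1$. Since all entries are nondecreasing, the $(i,j)$ entry is then Lipschitz with constant $1/\mu^{ij}$. A diagonal subsequence converges uniformly in each entry, and the limit retains both the monotonicity and the vanishing of minors. □

## 3. Scalar states and submodularity.

Throughout this section $n=1$. Write $p\wedge q$ and $p\vee q$ for the coordinatewise minimum and maximum of $p,q\in\mathbb R^2$. A function $E$ is *submodular* if

$$E(p\wedge q)+E(p\vee q)\le E(p)+E(q)\quad\text{for all }p,q.\tag{3.1}$$

For smooth $E$ this means $\partial^2E/\partial a\,\partial b\le0$, the weak form of (1.4). Its necessity follows from the classical crossing argument.

**Proposition 3.1.** *Every $E\in\operatorname{cl}\mathcal R_0$ is submodular.*

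**Proof.** Two scalar arcs $x$ and $x'$ have equal derivatives almost everywhere on the set where they agree. Therefore

$$\Phi(\min\{x,x'\})+\Phi(\max\{x,x'\})=\Phi(x)+\Phi(x'),$$

so $E_L$ is submodular whenever $L$ realizes a function in $\mathcal C$. Inequality (3.1) passes to lower closures and epi-limits. One approximates $p$ and $q$ with convergence of the function values and uses the continuity of $\wedge$ and $\vee$. □

For the converse we start with a polyhedral case. Call $E\in\mathcal C$ *positively triangulated* if its effective domain $\Omega$ is a compact convex polygon, its maximal regions of affinity form a finite triangulation of $\Omega$, and every edge of the triangulation has finite positive slope.

We need Tutte's theorem in the form proved by Floater [**9**]:

*Let $\phi:\Omega\to\mathbb R^2$ be continuous and affine on each triangle. Suppose that it sends each interior vertex to a convex combination, with positive coefficients, of the images of its neighbors. Suppose also that it maps the boundary of $\Omega$ homeomorphically onto the boundary of a convex region $\Omega'$. If no interior edge joining two boundary vertices is mapped into the boundary of $\Omega'$, then $\phi$ is one-to-one.*

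**Proposition 3.2.** *If $E$ is positively triangulated, then $E=E_L$ for a convex Lagrangian on $\mathbb R$ such that $L_t$ is polyhedral and epi-continuous in $t$.*

**Proof.** Let $(a^i,b^i)$ be the vertices, and let $E(a,b)=\eta^jb-\xi^ja-f^j$ on triangle $j$. We shall attach a primal arc to each vertex and a dual arc to each triangle.

Orient each interior edge $\sigma$ in the direction in which $a$ and $b$ increase. For a function $x$ on the vertices, let $\Delta^\sigma x$ be its increment along $\sigma$. For a function $y$ on the triangles, let $[y]^\sigma$ be its value on the left of $\sigma$ minus its value on the right.

Call a system of numbers on the interior edges *balanced* if, at each interior vertex, its sum over the incoming edges equals its sum over the outgoing edges. Since $\Omega$ is simply connected, the balanced systems are exactly those of the form $[y]^\sigma$.

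The gradient $(-\xi,\eta)$ of $E$ jumps across $\sigma$ by $\omega^\sigma(-\Delta^\sigma b,\Delta^\sigma a)$ for some $\omega^\sigma>0$. In terms of the positive numbers $A^\sigma=\omega^\sigma\,\Delta^\sigma a\,\Delta^\sigma b$, this says that

$$[\xi]^\sigma=A^\sigma/\Delta^\sigma a,\qquad[\eta]^\sigma=A^\sigma/\Delta^\sigma b.\tag{3.2}$$

Each edge thus determines a rectangle in the phase plane that has the same area $A^\sigma$ at both ends of the time interval. We shall keep this area fixed in between.

For $t\in[0,1]$ consider the following problem, of the type introduced in [**7**]:

$$\begin{aligned}&\text{maximize }\ \sum_\sigma A^\sigma\log\Delta^\sigma x\\&\text{subject to }\ \Delta^\sigma x>0\ \text{ on interior edges},\\&\phantom{\text{subject to }\ }x^i=(1-t)a^i+tb^i\ \text{ at boundary vertices}.\end{aligned}\tag{3.3}$$

The feasible set contains $(1-t)a+tb$. It is bounded, because every interior vertex lies on a directed path of interior edges between two boundary vertices. The objective tends to $-\infty$ at the relative boundary of the feasible set. Its Hessian in the interior variables is negative definite, because every interior vertex is connected to the boundary.

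There is consequently a unique critical point $x_t$, and it is analytic in $t$ by the implicit function theorem. Criticality means that the system $A^\sigma/\Delta^\sigma x_t$ is balanced. From (3.2) and uniqueness we conclude that

$$x_0^i=a^i,\qquad x_1^i=b^i\quad\text{for every vertex }i.$$

Define $y_t^j$ by $[y_t]^\sigma=A^\sigma/\Delta^\sigma x_t$, normalized by $y_t^j=(1-t)\xi^j+t\eta^j$ on one chosen triangle. Then $y_0^j=\xi^j$ and $y_1^j=\eta^j$ on every triangle. Differentiation gives

$$\big([\dot y_t]^\sigma,[y_t]^\sigma\big)=\omega_t^\sigma\,\big(-\Delta^\sigma\dot x_t,\ \Delta^\sigma x_t\big),\qquad\omega_t^\sigma=A^\sigma/(\Delta^\sigma x_t)^2>0.\tag{3.4}$$

Both components on the left are balanced. It follows that for each interior vertex $i$ the point $(x_t^i,\dot x_t^i)$ is the average of the corresponding points for its neighbors, with weights $\omega_t^\sigma$.

Let $\phi_t$ be the piecewise affine map that sends $(a^i,b^i)$ to $(x_t^i,\dot x_t^i)$. On the boundary, and on every edge joining two boundary vertices, it agrees with the linear map

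$$(a,b)\mapsto((1-t)a+tb,\ b-a),$$

whose determinant is $1$. Let $\Omega_t$ be the image of $\Omega$ under this linear map. By Tutte's theorem $\phi_t$ is one-to-one. It is therefore an orientation-preserving homeomorphism onto $\Omega_t$, and it carries our triangulation to a triangulation of $\Omega_t$.

Assign the vector $(\dot y_t^j,y_t^j)$ to the image of triangle $j$. By (3.4), its jump across each interior edge is normal to that edge and points in the direction of crossing. These vectors are thus the gradients of a continuous, convex, piecewise affine function $L_t$ on $\Omega_t$. Normalize $L_t$ to vanish at the image of one chosen vertex, and put $L_t=\infty$ outside $\Omega_t$. The vertices and the values there vary continuously, so $L_t$ is epi-continuous in $t$ and satisfies (L1)–(L3).

There are arcs $\beta^j$ with $\beta_0^j=0$ such that

$$L_t(x,v)\ge\dot y_t^jx+y_t^jv-\dot\beta_t^j,$$

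with equality on the image of triangle $j$. Integration gives $\Phi(x)\ge\eta^jx_1-\xi^jx_0-\beta_1^j$ for every arc $x$. It also gives

$$\Phi(x^i)=E(a^i,b^i)+f^j-\beta_1^j\quad\text{whenever $i$ is a vertex of triangle }j.$$

The number $f^j-\beta_1^j$ is therefore the same for triangles that share a vertex, and so for all triangles. We make it zero by adding a constant to $L$. Then $E_L\ge E$ on $\Omega$, with equality at the vertices. Convexity gives equality throughout $\Omega$.

It remains to show that $E_L=\infty$ outside $\Omega$. Each side of $\Omega$ corresponds to an inequality $\eta b-\xi a\le f$ with $\xi\eta>0$. An arc of finite action satisfies

$$(x_t-t\dot x_t,\ x_t+(1-t)\dot x_t)\in\Omega\quad\text{a.e.}$$

With $\rho_t=(1-t)\eta+t\xi$, this implies $\frac d{dt}(x_t/\rho_t)\le f/\rho_t^2$. Since $\int_0^1\rho_t^{-2}dt=1/(\xi\eta)$, we obtain $\eta x_1-\xi x_0\le f$. Hence $(x_0,x_1)\in\Omega$. □

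**Proposition 3.3.** *Every submodular $E\in\mathcal C$ is an epi-limit of positively triangulated functions.*

**Proof.** The Moreau envelopes $p\mapsto\min_q\{E(q)+|p-q|^2/\varepsilon\}$ are finite and convex, and they epi-converge to $E$. They are submodular because

$$|p\wedge p'-q\wedge q'|^2+|p\vee p'-q\vee q'|^2\le|p-q|^2+|p'-q'|^2.$$

After adding a small multiple of $(b-a)^2$, we may assume that $E$ is finite and that (3.1) is strict for incomparable $p$ and $q$.

Restrict $E$ to a fine square grid in a large square. Perturb its values slightly, keeping the strict inequalities, so that no affine function matches them at four grid points. The convex hull of these values is uniformly close to $E$ on the square, and its maximal regions of affinity form a triangulation.

No edge $[p,q]$ of this triangulation has negative slope. Otherwise the grid points $p\wedge q$ and $p\vee q$ would have the same midpoint and a smaller sum of values. Finally, transport the function by the map $(a,b)\mapsto(a+\varepsilon b,\ \varepsilon a+b)$ for small $\varepsilon>0$. All slopes become finite and positive. The resulting functions approximate $E$ uniformly on compact sets. □

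The Lagrangians of these approximations need not converge. Theorem 2.2 nevertheless allows us to extract an exact realization.

**Theorem 3.4.** *For $n=1$ and $E\in\mathcal C$, the following are equivalent:*

*(a) $E$ is submodular.*

*(b) $E\in\operatorname{cl}\mathcal R_0$.*

*(c) $E\in\mathcal R_0$.*

*(d) $\Gamma(E)=\operatorname{cl}\Gamma_L$ for some convex Lagrangian $L$ on $\mathbb R$.*

**Proof.** Propositions 3.1–3.3 show that (a) and (b) are equivalent. Proposition 1.2 shows that (d) implies (c), which in turn implies (b). We assume (a) and (b) and derive (d).

Suppose first that

$$E(a,b')+E(a',b)\le E(a,b)+E(a',b')\quad\text{for all }a,b,a',b'.\tag{3.5}$$

Interchanging $b$ and $b'$ gives equality, and by fixing $(a',b')\in\operatorname{dom}E$ we see that $E$ is separable. The Lagrangian in Proposition 1.1(b) then has $\Gamma_L=\Gamma(E)$. Indeed, for $(a,\xi,b,\eta)\in\Gamma(E)$, the dual arc moves linearly from $\xi$ to $0$ on the first third, rests on the second, and moves linearly to $\eta$ on the last. We may therefore assume that (3.5) fails.

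Choose a countable test system for $E$ whose triples are dense in $\operatorname{epi}E$ and which has $\sup_j\lambda^j=E$. Enlarge it so that the quadruples $(a^i,\xi^j,b^i,\eta^j)$ with zero slack are dense in $\Gamma(E)$. Let $M_t$ be the path provided by Theorem 2.2.

We claim that $\hat M_t$ never vanishes. If $M_t^{ij}=\alpha^i+\beta^j$ for some $t$, the inequalities $M_0^{ij}\le M_t^{ij}$ and $M_t^{kj}\le M_1^{kj}$ give

$$\lambda^j(a^i,b^k)\le c^k+\alpha^i-\alpha^k.$$

Taking the supremum over $j$, and adding the same inequality with $i$ and $k$ interchanged, we get $E(a^i,b^k)+E(a^k,b^i)\le c^i+c^k$. Density and lower semicontinuity yield (3.5), contrary to assumption.

Thus $\hat M_t$ has rank exactly $1$ for all $t$. Divide $[0,1]$ into finitely many closed intervals, on each of which some fixed entry $\hat M^{kl}_t$ stays away from $0$. On such an interval,

$$\hat M_t^{ij}=-X_t^iY_t^j,\qquad\text{where }\ X_t^i=\hat M_t^{il},\quad Y_t^j=-\hat M_t^{kj}/\hat M_t^{kl}.$$

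A factorization of rank one is unique up to a nonzero scalar. After rescaling by constants, the pieces join into Lipschitz functions on $[0,1]$ with

$$X_0^i=a^i-a^0,\quad Y_0^j=\xi^j-\xi^0,\quad X_1^i=\chi\,(b^i-b^0),\quad Y_1^j=\chi^{-1}(\eta^j-\eta^0)$$

for some $\chi\ne0$. Multiplying $X_t$ by $|\chi|^{-t}$ and $Y_t$ by $|\chi|^t$, we arrange that $\chi=\pm1$. Put

$$x_t^i=X_t^i+(1-t)a^0+t\chi b^0,\qquad y_t^j=Y_t^j+(1-t)\xi^0+t\chi\eta^0.$$

The matrix $M_t^{ij}+x_t^iy_t^j$ has zero reduction. It therefore equals $\alpha_t^i+\beta_t^j$ for Lipschitz functions that we may normalize by $\alpha_t^0=tc^0$. By (2.1), $\alpha^i$ runs from $0$ to $c^i$ and $\beta^j$ runs from $0$ to $f^j$. Define

$$L_t(x,v)=\sup_j\{\dot y_t^jx+y_t^jv-\dot\beta_t^j\}.\tag{3.6}$$

The monotonicity of the entries says that $L_t(x_t^i,\dot x_t^i)\le\dot\alpha_t^i$ a.e. After redefinition on a null set of times, $L$ satisfies (L1)–(L3). Integration gives

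$$E_L(a,\chi b)\ge\sup_j\lambda^j(a,b)=E(a,b),\qquad E_L(a^i,\chi b^i)\le c^i.$$

Hence $L$ realizes the function $(a,b)\mapsto E(a,\chi b)$. If $\chi=-1$, this function and $E$ would both be submodular, which implies (3.5). So $\chi=1$, and $L$ realizes $E$.

For a pair $(i,j)$ with zero slack, $M_t^{ij}$ is constant. The supremum in (3.6) at $(x_t^i,\dot x_t^i)$ is then attained by $j$ for a.e. $t$, so $(x^i,y^j)$ is a Hamiltonian trajectory. Thus $\Gamma_L$ contains a dense subset of the closed set $\Gamma(E)$. By Proposition 1.2 it is also contained in $\Gamma(E)$, which proves (d). □

The Lagrangian (3.6) is in general only measurable in $t$. We do not claim that it is smooth when $E$ is smooth, or that it comes from control data satisfying the assumptions of [**1**].

## 4. Auxiliary states in higher dimensions.

We now let $n$ be arbitrary. The first examples are exact penalties for $2n$ linear relations between the endpoints. Let $P$ and $R$ be $2n\times n$ matrices such that $[P\ \ R]$ is nonsingular, and put

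$$E_{P,R}(a,b)=\|Pb-Ra\|_1.$$

Let $\mathcal D$ be the set of diagonal $2n\times2n$ matrices with diagonal entries $d_k\in[0,1]$ and trace $n$.

**Proposition 4.1.** *Suppose $E\in\mathcal C$ agrees near the origin with $\lambda+E_{P,R}$, where $\lambda$ is affine. Then*

$$n+\operatorname{aux}E\ \ge\ \min_{D\in\mathcal D}\ \operatorname{rank}\,[\,(I-D)R\ \ \ DP\,].\tag{4.1}$$

**Proof.** Write $\ell_k(a,b)=(Pb-Ra)_k$. Take $(a^0,b^0)=0$, and for $1\le i\le2n$ define $(a^i,b^i)$ by $\ell_k(a^i,b^i)=\rho\delta_{ik}$, where $\rho>0$ is small. Put

$$c^i=E(a^i,b^i),\qquad\lambda^0=\lambda+\sum_k\ell_k,\qquad\lambda^j=\lambda^0-\ell_j\quad(1\le j\le2n).$$

Each $\lambda^j$ supports $E$ at the origin locally, hence globally. We thus have a test system for $E$. Its slack (2.2) is $\rho$ when $i=j\ge1$ and zero otherwise.

In the path from Theorem 2.2, only these diagonal entries can move. Write their increments as $\rho d_j$, where each $d_j$ goes continuously from $0$ to $1$. At some time $t$ the matrix $D=\operatorname{diag}(d_j)$ belongs to $\mathcal D$. For $i,j\ge1$ we have $\hat M_0^{ij}=(Ra^i)_j$, and therefore

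$$\hat M_t^{ij}=(Ra^i)_j+d_j\,\ell_j(a^i,b^i)=\big((I-D)Ra^i+DPb^i\big)_j.$$

The points $(a^i,b^i)$, $i\ge1$, form a basis of $\mathbb R^{2n}$. So the rank of $\hat M_t$ is that of the matrix in (4.1). □

**Theorem 4.2.** *For every $n\ge1$, the functions with $\operatorname{aux}E=n$ form an open dense subset of $\mathcal C$. If $T$ is the Hilbert matrix with entries $1/(i+j-1)$, this subset contains*

$$E_*(a,b)=\|b+Ta\|_1+\|Tb-a\|_1.$$

**Proof.** We have $E_*=E_{P,R}$ for

$$P=\begin{bmatrix}I\\T\end{bmatrix},\qquad R=\begin{bmatrix}-T\\I\end{bmatrix}.$$

Here $P^*R=0$, so $[P\ \ R]$ is nonsingular. All minors of $T$ are nonzero by Cauchy's determinant formula. Hence any $n$ rows of $P$ are independent, and the same holds for $R$.

Let $D\in\mathcal D$ and suppose $(I-D)Ra+DPb=0$. Each product $(Ra)_k(Pb)_k$ is then nonpositive. These products sum to $\langle Ra,Pb\rangle=0$, so they all vanish. It follows that

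$$(1-d_k)(Ra)_k=0\quad\text{and}\quad d_k(Pb)_k=0\quad\text{for every }k.$$

If $a\ne0$, at least $n+1$ components of $Ra$ are nonzero, and then $\operatorname{tr}D\ge n+1$. If $b\ne0$, we get $\operatorname{tr}D\le n-1$ in the same way. Both are impossible, so the minimum in (4.1) is $2n$.

By Propositions 4.1 and 1.1(a), $\operatorname{aux}E=n$ whenever $E$ agrees near the origin with an affine function plus a positive multiple of $E_*$.

The set in the theorem is open, being the complement of $\operatorname{cl}\mathcal R_{n-1}$. For density it suffices, by way of Moreau envelopes, to approximate a finite convex function $E$. Let $\lambda$ be an affine function supporting $E$ at the origin. The functions

$$\max\{E,\lambda+\varepsilon\}+\varepsilon E_*$$

have the required form near the origin, and they converge to $E$ locally uniformly as $\varepsilon\downarrow0$. □

Adding to $E_*$ the indicator of a box constraint $\|b\|_\infty\le1$ does not affect the argument. The resulting endpoint cost belongs to the extended linear-quadratic class of [**1**] and meets the coercivity and finiteness assumptions made there.

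One might hope for better behavior when the step is short, or when it satisfies the twist condition (1.4). The next result will show that neither helps much. The parameter count in its proof resembles Ledermann's in factor analysis [**16**].

**Proposition 4.3.** *There is a nonzero polynomial $\pi$ in the entries of $(P,R)$ with the following property. If $\pi(P,R)\ne0$, then $[P\ \ R]$ is nonsingular, all $n\times n$ minors of $P$ and of $R$ are nonzero, and $\operatorname{aux}E_{P,R}>n-\sqrt{2n}$.*

**Proof.** We include the determinant and the minors as factors of $\pi$, and assume that they are nonzero. Suppose that for some $D\in\mathcal D$ the matrix in (4.1) has a kernel $W$ of dimension $r$ with $r^2\ge2n$. By Proposition 4.1, it is enough to show that such pairs $(P,R)$ lie in a proper algebraic set.

At least $n$ of the $d_k$ are positive, and at least $n$ are less than $1$. Hence both projections $(a,b)\mapsto a$ and $(a,b)\mapsto b$ are injective on $W$. Moreover, some $d_{k_0}$ lies strictly between $0$ and $1$. Otherwise exactly $n$ of the $d_k$ would vanish, forcing $a=0$ on $W$.

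The $k$th equation satisfied on $W$ has one of the forms

$$(Ra)_k=0,\qquad(Pb)_k=0,\qquad(Pb)_k+\mu_k(Ra)_k=0\ \text{ with }\mu_k>0.\tag{4.2}$$

Replacing $W$ by its image under $(a,b)\mapsto(\mu_{k_0}a,b)$, we may take $\mu_{k_0}=1$.

Fix $r$, $k_0$ and the form of each equation; there are finitely many choices. The subspace $W$ has $r(2n-r)$ parameters, and $\mu$ has at most $2n-1$. Given $W$ and $\mu$, equation (4.2) imposes $r$ independent linear conditions on the $k$th row of $[P\ \ R]$, because the two projections are injective. The pairs in question therefore lie in a finite union of semialgebraic sets, each of dimension at most

$$r(2n-r)+(2n-1)+4n^2-2nr=4n^2-r^2+2n-1<4n^2.$$

Such a union is contained in a proper algebraic set [**17**, §2.8]. □

The *Euler step* of length $h$ for a Lagrangian $L$ is the cost

$$E_h(a,b)=hL\big(a,(b-a)/h\big).$$

Its endpoint Hamiltonian is $\langle x,y\rangle+hH(x,y)$, where $H$ is the Hamiltonian of $L$. The term $\langle x,y\rangle$ by itself corresponds to the identity map.

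**Theorem 4.4.** *Let $n\ge2$. For almost every pair of $2n\times n$ matrices $(P,C)$ there is $h_0>0$ such that the Euler steps of $L(x,v)=\|Pv+Cx\|_1$ satisfy*

$$\operatorname{aux}E_h>n-\sqrt{2n}\ \ge0\qquad\text{for }0<h<h_0.$$

*Each of these steps is a locally uniform limit of real analytic, strongly convex functions $E$ that satisfy the same bound, have bounded Hessian, and have $\inf\det(-\nabla^2_{ab}E)>0$.*

**Proof.** We have $E_h=E_{P,R}$ with $R=P-hC$. For almost every $(P,C)$, the polynomial $h\mapsto\pi(P,P-hC)$ is nonzero at $h=1$. It is then nonzero for all small $h>0$, and Proposition 4.3 gives the bound. By decreasing $h_0$, we ensure that corresponding $n\times n$ minors of $P$ and $R$ have the same sign.

With $\ell_k=(Pb-Ra)_k$ as before, consider

$$E=\sum_k\Big(\sqrt{\varepsilon^2+\ell_k^2}+\varepsilon\ell_k^2\Big).$$

This function is analytic and strongly convex, with bounded Hessian. It converges to $E_h$ locally uniformly as $\varepsilon\downarrow0$, so it inherits the lower bound for small $\varepsilon$.

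Finally, $-\nabla^2_{ab}E=R^*GP$ for a diagonal matrix $G$ whose entries are at least $2\varepsilon$. By the Cauchy–Binet formula,

$$\det(R^*GP)\ge(2\varepsilon)^n\sum_{|S|=n}\det R_S\,\det P_S>0,$$

where $S$ runs over the sets of $n$ rows. □

For the smooth functions in this theorem, the second-order Taylor polynomial at every point belongs to $\mathcal R_0$ by Proposition 1.1(c). The obstruction is therefore invisible to linearization. We do not know the largest value of $\operatorname{aux}E$ under (1.4) when $n\ge2$. It lies above $n-\sqrt{2n}$ and is at most $n$.

The examples so far are close to functions with flat faces. Our last result shows that the full number $n$ can also be forced in a way that no amount of separable convexity will undo. Identify $a,b\in\mathbb R^n$ with polynomials $a(s),b(s)$ of degree less than $n$, and identify the pair $(a,b)$ with $a(s)+s^nb(s)$. Define the cubic form

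$$\psi(a,b)=\int_0^1\big(a(s)+s^nb(s)\big)^3\,ds.$$

**Theorem 4.5.** *Suppose $E\in\mathcal C$ agrees near the origin with $g_0(a)+g_1(b)+\varepsilon\psi(a,b)$, where $g_0$ and $g_1$ are finite and $\varepsilon>0$. Then $\operatorname{aux}E=n$. In particular, $|a|^2+|b|^2$ has compactly supported perturbations, arbitrarily small in the $C^\infty$ sense, that need $n$ auxiliary variables.*

**Proof.** Let $K$ be a closed cube centered at the origin and interior to the given neighborhood. For $p=(a,b)$, let $q(p)\in\mathbb R^{2n}$ be the point identified with the polynomial $-a(s)b(s)$. Note that $q(-p)=q(p)$.

Let $S$ be the sphere $|p|=\rho$, with $\rho$ so small that the four points $q(p)+(\pm a,\pm b)$ lie in $K$ for all $p\in S$. The terms $g_0$ and $g_1$ cancel in the following expression, and expansion of the cubes gives

$$\sum_\pm E\big(q(p)\pm(a,-b)\big)-\sum_\pm E\big(q(p)\pm(a,b)\big)=24\,\varepsilon\int_0^1s^na(s)^2b(s)^2\,ds.\tag{4.3}$$

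The right side is at least some $\delta>0$ on the part of $S$ where $|a|\ge\rho/2$ and $|b|\ge\rho/2$.

Suppose $E\in\operatorname{cl}\mathcal R_{n-1}$. Epi-convergence of convex functions is uniform on compact sets interior to the domain of the limit [**13**, Theorem 7.17]. A convex function also agrees with its closure on the interior of the domain of that closure. There is therefore a convex Lagrangian on $\mathbb R^{2n-1}$ with $|E_L-E|<\delta/8$ on $K$.

Triangulate $K$ finely, choose nearly optimal arcs at the vertices, and interpolate them affinely on each simplex. By convexity of the action, we obtain arcs $z^u$ for $u\in K$ such that $z_t^u$ is continuous in $(u,t)$ and

$$(x_0^u,x_1^u)=u,\qquad\Phi(z^u)<E(u)+\delta/4.$$

Choose a continuous even function $\tau:S\to[0,1]$ that equals $0$ where $|b|\le\rho/2$ and equals $1$ where $|a|\le\rho/2$. The map

$$p\mapsto z^{q(p)+p}_{\tau(p)}-z^{q(p)-p}_{\tau(p)}$$

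from $S$ to $\mathbb R^{2n-1}$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero $p=(a,b)$. Where $|b|\le\rho/2$, the first $n$ components of the map are $2a\ne0$. Where $|a|\le\rho/2$, they are $2b\ne0$. So the zero has $|a|>\rho/2$ and $|b|>\rho/2$.

The two arcs $z^{q(p)\pm p}$ meet at time $\tau(p)$. Exchanging their remaining portions produces arcs with endpoints $q(p)\pm(a,-b)$ and the same total action. The left side of (4.3) is consequently less than $3\delta/4$, a contradiction.

For the final assertion, multiply $\varepsilon\psi$ by a fixed smooth cutoff equal to $1$ near the origin and add it to $|a|^2+|b|^2$. The sum is convex for all small $\varepsilon$. □
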